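# Approximating universally maximum flow online: the exact guarantee for fixed storage

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a network with zero transit times, node storage, and piecewise-constant arc capacities, a *universally maximum flow* delivers the largest possible amount $\mathrm{opt}(t)$ to the sink by every time $t$. Such a flow depends on future capacities. We ask how much of $\mathrm{opt}(t)$ can be delivered without knowing them, and we give the exact worst-case answer when storage capacities are constant in time. Suppose that $n$ nodes can store flow. One online algorithm delivers $\mathrm{opt}(t)/2^{n-1}$ by every time $t$, and for no choice of the $n$ storage capacities can this factor be improved in all networks. If the storage capacities are at most $B$, one online algorithm delivers $B\psi_n(\mathrm{opt}(t)/B)$ by every time $t$, where $\psi_n$ is an explicit convex function whose slope rises from $2^{1-n}$ to $1/n$. This is best possible for every $n$, every $B$, and every value of $\mathrm{opt}(t)$. For a given acyclic network with unlimited storage, the best factor is the largest number of paths from an intermediate node to the sink.

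## 1 Introduction

Dynamic network flows, introduced by Ford and Fulkerson [10], describe how a commodity moves through a network over time. The basic objective is to deliver as much as possible from a source to a sink by a deadline. Gale [13] showed that the deadline need not be known: a single flow, called *universally maximum*, is optimal for all deadlines.

Ogier [14] proved that such a flow exists in continuous time when transit times are zero and the arc and storage capacities are piecewise constant. Fleischer [9] showed how to find it in the asymptotic time of one preflow-push computation in the time-expanded network. Later work on changing capacities allows nonzero transit times [5, 8]. In all of this work, the capacity functions are given in advance.

Storage is what makes this knowledge matter. Without storage, it is optimal to send a static maximum flow at each instant. With storage, one must decide where flow should wait before seeing which arcs will open. In this paper, we ask what remains of universal maximality when the future capacities, as well as the deadline, are unknown.

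Related questions arise in adversarial packet routing, where the standard method is to move packets from fuller buffers to emptier ones [4]. For a single sink, this keeps queues bounded whenever the traffic can be served [1, 2]; the proof in [1] uses an inequality for every set of nodes, as ours does. The method also attains nearly optimal throughput if it has sufficiently larger buffers than the optimum [3].

The closest result to ours is due to Bunn and Ostrovsky [7], who give the online algorithm and the optimum the same buffers. They treat $n$ intermediate nodes with equal finite buffers, and remark that their argument extends to unequal ones. They show that no protocol can guarantee more than a $7/n$ fraction of the optimum, and that a local protocol delivers an $\Omega(1/n)$ fraction, less an additive term that depends on $n$ and the buffer size. Their protocol is discrete, distributed, and asynchronous, which are issues we do not address. Because of the additive term, their guarantee says nothing when the optimum is small compared with the buffers, or when storage is unlimited.

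Our main contribution is the exact guarantee. Let $n$ be the number of nodes that can store flow, and define

$$\pi_l:=2^{-(n+2l)}\sum_{j\equiv l \ (\mathrm{mod}\ n)}\binom{n+2l}{j}\quad(l=0,1,\dots),\qquad \psi_n(y):=\int_0^y\pi_{\lfloor \eta\rfloor}\,d\eta. \tag{1}$$

For $n=3$, the slopes are $\frac14,\frac5{16},\frac{21}{64},\dots$ Assuming that storage capacities are constant in time, we prove the following.

a) If the storage capacities are at most $B<\infty$, an online algorithm delivers at least $B\psi_n(\mathrm{opt}(t)/B)$ by every time $t$ (Theorem 2.4). In a star network with all $n$ storage capacities equal to $B$, no online algorithm can guarantee more, even if it is told the deadline and the optimal value (Theorem 3.1). In particular, the algorithm delivers at least
$$\frac1n\Big(\mathrm{opt}(t)-\frac{(n-1)(n-2)}{6}B\Big).$$
The fraction $1/n$ is best possible, and for this fraction so is the additive term.

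b) For arbitrary storage capacities, finite or infinite, an online algorithm delivers at least $\mathrm{opt}(t)/2^{n-1}$ by every time $t$. In the star network this factor is best possible for every choice of $n$ positive storage capacities (Theorems 2.4 and 3.1).

c) In a given acyclic network with unlimited storage, in which every node lies on a source-sink path, the best factor is the largest number of paths from an intermediate node to the sink (Theorem 4.1).

The bounds in a) and b) do not depend on the number of arcs, breakpoints, or nodes without storage. To prove them, we record for each set of nodes the most flow that it could now hold, had the past been known in advance. We transform this set function into a supermodular one, and use submodular flows to keep the actual holdings above it. This algorithm is centralized, and we do not claim that it runs in polynomial time in general. When all intermediate nodes have the same finite storage, we show that local balancing already attains the bound in a).

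### 1.1 The model

The network is a directed graph $(V,E)$, $E\subseteq V\times V$, with a source $s$ that no arc enters and a sink $d$ that no arc leaves. Let $I=V-\{s,d\}$. Each $i\in I$ has a constant storage capacity $b_i\in[0,\infty]$. A node with $b_i>0$ is a *buffer*, and there are $n\ge1$ buffers. The network and $b$ are known in advance.

An *input* assigns to each arc $e$ a left-continuous, piecewise-constant capacity $u_e:(0,\infty)\to[0,\infty)$ with finitely many breakpoints. A *flow* $x$ consists of measurable functions with $0\le x_e\le u_e$. The *excess* of node $i$ is

$$p_i(t):=\int_0^t\Big(\sum_j x_{ji}(\tau)-\sum_j x_{ij}(\tau)\Big)d\tau .$$

The flow is *feasible* if $0\le p_i(t)\le b_i$ for all $i\in I$ and all $t$. Its value at time $t$ is $v_t:=p_d(t)$, and $\mathrm{opt}(t)$ is the largest such value over feasible flows. We write $S+j$ and $S-j$ for adding and removing an element, and $p_t(X)$ for $\sum_{i\in X}p_i(t)$.

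An *online algorithm* assigns a feasible flow to every input, so that inputs that agree on $(0,t]$ receive flows that agree on $(0,t]$. It does not know when the next breakpoint will occur. Randomization does not improve expected value, since the expected flow of a randomized online algorithm defines a deterministic one.

For $S\subseteq I$, let $c_t(S)$ be the total capacity at time $t$ of the arcs entering $S+d$, and define

$$f_t(S):=\max\{p_t(S+d): x\text{ is feasible}\}.$$

Thus $f_0=0$ and $f_t(\emptyset)=\mathrm{opt}(t)$. Call a function $f:2^I\to[0,\infty)$ *tame* if

$$0\le f(S+j)-f(S)\le b_j\qquad\text{for all }S\subseteq I,\ j\in I-S .$$

**Lemma 1.1** *The function $f_t$ is tame and depends only on the input on $(0,t]$. For each $S$, $f_t(S)$ is continuous and piecewise linear in $t$, and*

$$0\le f_{t'}(S)-f_t(S)\le\int_t^{t'}c_\tau(S)\,d\tau\qquad(t\le t'). \tag{2}$$

**Proof:** Averaging a flow between consecutive breakpoints in $(0,t]$ replaces each excess by its linear interpolant, and so preserves feasibility. Hence $f_t(S)$ is the value of a finite linear program, whose right-hand side is affine in $t$ between breakpoints. This gives attainment of the maximum and piecewise linearity. Tameness follows from $0\le p_j(t)\le b_j$.

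A flow that is feasible up to time $t$ stays feasible if it then stops. So $f_t$ does not depend on later capacities, and the first inequality of (2) holds. The second holds because $p_\tau(S+d)$ grows at rate at most $c_\tau(S)$. Continuity follows from (2). ■

### 1.2 The guarantee function

Let $X_0,X_1,\dots$ be the simple random walk on $\{0,\dots,n\}$ that always moves from $0$ to $1$ and from $n$ to $n-1$. For $0\le r\le n$, integers $l\ge0$, and real $y\ge 0$, define

$$w_r(l):=\Pr[X_{n-r+2l}=n\mid X_0=r],\qquad \phi_r(y):=\int_0^y w_r(\lfloor \eta\rfloor)\,d\eta .$$

Both functions are taken to be zero at negative arguments. Note that $0\le w_r(l)\le1$.

**Lemma 1.2** *For $y\ge0$,*

$$\phi_0(y)=\phi_1(y),\qquad 2\phi_r(y)=\phi_{r+1}(y)+\phi_{r-1}(y-1)\ \ (0<r<n),\qquad \phi_n(y)=\phi_{n-1}(y-1)+\min(y,1). \tag{3}$$

*Moreover, for $0\le r<n$,*

$$w_r(l)\le w_{r+1}(l),\qquad w_r(l)\le w_{r+1}(l+1), \tag{4}$$

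$$\phi_{r+1}(y)-\phi_r(y-1)\le1. \tag{5}$$

**Proof:** Conditioning on the first step gives

$$w_0(l)=w_1(l),\qquad 2w_r(l)=w_{r+1}(l)+w_{r-1}(l-1)\ \ (0<r<n),\qquad w_n(l)=w_{n-1}(l-1)+\mathbf 1_{l=0}. \tag{6}$$

Integrating yields (3).

For $0<r<n$, start walks at $r-1$ and $r+1$. Run them independently until they meet, and together afterwards. Their difference is always even, so they cannot cross. If the lower walk is at $n$ after $n-r-1+2l$ steps, then so is the upper one. Thus $w_{r-1}(l-1)\le w_{r+1}(l)$, and by (6), $w_r(l)$ lies between these two numbers. Together with the boundary equations of (6), this proves (4).

For $0<r<n$, (3) gives
$$\phi_r(y)-\phi_{r-1}(y-1)=\phi_{r+1}(y)-\phi_r(y)\le\phi_{r+1}(y)-\phi_r(y-1).$$
So the left side of (5) is nondecreasing in $r$. At $r=n-1$ it equals $\min(y,1)$. ■

**Lemma 1.3** *We have $\psi_n=\phi_0$. The slopes $\pi_l$ are nondecreasing, with $\pi_0=2^{1-n}$ and limit $1/n$. The difference $y/n-\psi_n(y)$ is nondecreasing in $y$, with limit $(n-1)(n-2)/(6n)$.*

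**Proof:** The walk $X$ is the distance to $2n\mathbb Z$ of a simple random walk on $\mathbb Z$. Started at $0$, the latter is at $n+2l-2j$ after $n+2l$ steps of which $j$ go down. This is congruent to $n$ modulo $2n$ exactly when $j\equiv l \pmod n$. Hence $w_0(l)=\pi_l$. By (4) and (6), $\pi_l\le w_1(l+1)=\pi_{l+1}$. Formula (1) gives $\pi_0=2^{1-n}$.

For $0<\zeta<1$, put $W_r=\sum_l w_r(l)\zeta^l$ and $\sigma=\sqrt{1-\zeta}$. The first two equations of (6) give $W_r=\frac12W_0\big((1+\sigma)^r+(1-\sigma)^r\big)$. The third then gives

$$1=W_n-\zeta W_{n-1}=\tfrac12W_0\,\sigma\big((1+\sigma)^n-(1-\sigma)^n\big).$$

Therefore, as $\zeta\to1$,

$$W_0=\frac1{n(1-\zeta)}-\frac1{n^2}\binom n3+O(1-\zeta).$$

Since $\pi_l$ is monotone, its limit is $\lim(1-\zeta)W_0=1/n$. By monotone convergence, $\sum_l(1/n-\pi_l)=\binom n3/n^2$. ■

## 2 An Optimal Online Algorithm

The algorithm maintains the inequalities $p_t(S+d)\ge R_t(S)$ for all $S\subseteq I$, where the *target* $R_t$ is computed from $f_t$. We first review submodular flows, which show what kind of target can be followed. We then construct such a target.

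### 2.1 Submodular flows

A set function $R$ is *supermodular* if $R(S\cup S')+R(S\cap S')\ge R(S)+R(S')$ for all $S,S'$ in its domain. On $2^I$ it suffices to check this for $S=L+i$ and $S'=L+j$, with distinct $i,j\notin L$. For a static flow $z\in\mathbb R^E$, let $\partial z(X)$ be the flow entering $X$ minus the flow leaving $X$.

**Theorem 2.1 (Frank [11]; see also [12, Section 5])** *Let $\mathcal F$ be a family of nonempty proper subsets of $V$ that is closed under union and intersection. Let $\rho:\mathcal F\to\mathbb R$ be supermodular, and let $\bar u\ge0$ be arc capacities. There is a $z$ with $0\le z\le\bar u$ and $\partial z(X)\ge\rho(X)$ for all $X\in\mathcal F$ if and only if, for each $X\in\mathcal F$, the arcs entering $X$ have total capacity at least $\rho(X)$.*

The next lemma shows that, for a tame target, the storage constraints can be met as well.

**Lemma 2.2** *Let $R$ be tame and supermodular. Let $p\in\mathbb R^{I+d}$ satisfy $0\le p_i\le b_i$ for $i\in I$. Let $\bar c(S)$ be the total capacity, under $\bar u\ge 0$, of the arcs entering $S+d$. Suppose that $p(S+d)+\bar c(S)\ge R(S)$ for all $S\subseteq I$. Then there is a $z$ with $0\le z\le \bar u$ such that $p'=p+\partial z$ satisfies*

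$$p'(S+d)\ge R(S)\quad(S\subseteq I),\qquad 0\le p'_i\le b_i\quad(i\in I).$$

**Proof:** Apply Theorem 2.1 to the sets $S+d$, with $\rho(S+d)=R(S)-p(S+d)$. It gives a $z$ satisfying the first group of inequalities. Among all such $z$, choose one that minimizes $\sum_e z_e$.

Suppose $p'_i>b_i$. Then some arc entering $i$ carries flow. Reducing this flow lowers $p'(S+d)$ only if $i\in S$. For those sets,
$$p'(S+d)>p'(S-i+d)+b_i\ge R(S-i)+b_i\ge R(S).$$
So a small reduction is possible, contradicting minimality.

Suppose $p'_i<0$. Then some arc leaving $i$ carries flow. Reducing this flow lowers $p'(S+d)$ only if $i\notin S$. For those sets,
$$p'(S+d)>p'(S+i+d)\ge R(S+i)\ge R(S),$$
and we get the same contradiction. ■

### 2.2 A supermodular target

In this subsection, all $b_i\le1$. For $h\ge0$, let $N_h(S)$ be the number of nodes $i\in S$ with $b_i>h$. Given a tame function $f$, define

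$$R(S):=\int_0^{f(S)}w_{N_{\{\eta\}}(S)}(\lfloor \eta\rfloor)\,d\eta=\int_0^1\phi_{N_h(S)}\big(\lceil f(S)-h\rceil\big)\,dh . \tag{7}$$

Here $\{\eta\}$ is the fractional part of $\eta$. The two expressions agree because, for $0\le h<1$, exactly $\lceil f(S)-h\rceil$ integers $l\ge0$ satisfy $l+h<f(S)$.

If every $b_i=1$, then $R(S)=\phi_{|S|}(f(S))$, and supermodularity follows directly from (3). In general, the integrand on the right of (7) need not be supermodular for each $h$. We show that the deficit on one interval of levels is covered by a surplus on a lower interval of the same length.

**Lemma 2.3** *If $f$ is tame, then $R$ is tame and supermodular.*

**Proof:** Write $l_S=\lceil f(S)-h\rceil$, a function of $h\in[0,1)$. By (4), $\phi_r(y)$ is nondecreasing in $r$ as well as in $y$. So for each $h$ the integrand $\phi_{N_h(S)}(l_S)$ is nonnegative and nondecreasing in $S$, and the same holds for $R$.

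Fix $L\subseteq I$ and $j\notin L$. Let $\beta=b_j$, and write $f(L)=m+\theta$ with $m$ an integer and $0\le\theta<1$. Then $l_L=m+1$ for $h<\theta$, and $l_L=m$ for $h\ge\theta$. Also $l_L\le l_{L+j}\le l_L+1$. Define

$$P=\big[\max(0,\theta+\beta-1),\ \min(\theta,\beta)\big),\qquad Q=\big[\max(\theta,\beta),\ \min(1,\theta+\beta)\big).$$

These intervals have equal length, with $P\subseteq[0,\beta)$ and $Q\subseteq[\beta,1)$. Since $f(L+j)\le m+\theta+\beta$, we have:

- on $P$, $l_{L+j}=l_L=m+1$;
- on $Q$, $l_L=m$;
- on $[\beta,1)-Q$, where either $\beta\le h<\theta$ or $h\ge\theta+\beta$, $l_{L+j}=l_L$.

Let $r=N_h(L)$, which is nonincreasing in $h$. Since $P$ lies to the left of $Q$, (4) gives

$$\int_Q w_r(m)\,dh\le\int_P w_r(m)\,dh. \tag{8}$$

*Step 1: $R(L+j)-R(L)\le\beta$.* For $h\ge\beta$, the integrand of this difference is $\phi_r(l_{L+j})-\phi_r(l_L)$. It is zero outside $Q$ and at most $w_r(m)$ on $Q$.

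For $h<\beta$, the integrand is $\phi_{r+1}(l_{L+j})-\phi_r(l_L)$, which is at most $1$ by (5). On $P$ it equals
$$\phi_{r+1}(m+1)-\phi_r(m)-w_r(m)\le1-w_r(m).$$
Integrating and using (8) proves the claim. Hence $R$ is tame.

*Step 2: Supermodularity.* Let $i\notin L+j$. By symmetry we may assume $b_i\ge b_j$. Let $\Delta$ be the integrand of
$$R(L+i+j)-R(L+i)-R(L+j)+R(L).$$

For $h\ge\beta$, the first two terms together contribute a nonnegative amount. By Step 1, $\Delta\ge0$ outside $Q$ and $\Delta\ge-w_r(m)$ on $Q$.

For $h<\beta$, $N_h$ counts both $i$ and $j$, so $r+2\le n$. Put $q=\max(l_{L+i},l_{L+j})$. Then $l_{L+i+j}\ge q$ and $q-1\le l_L\le q$. Using $\phi_{r+2}(q)=2\phi_{r+1}(q)-\phi_r(q-1)$ from (3), we obtain

$$\Delta\ge\big[\phi_r(l_L)-\phi_r(q-1)\big]+\big[\phi_{r+1}(q)-\phi_{r+1}(l_{L+i})\big]+\big[\phi_{r+1}(q)-\phi_{r+1}(l_{L+j})\big].$$

All three brackets are nonnegative. On $P$, either $q=m+1$ and the first bracket is $w_r(m)$, or $q=m+2$ and the third is $w_{r+1}(m+1)$. By (4), $\Delta\ge w_r(m)$ in both cases. Now (8) gives $\int_0^1\Delta\,dh\ge0$. ■

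### 2.3 Following the target

**Theorem 2.4** *Consider any network with $n$ buffers and constant storage capacities.*

*(i) If all $b_i\le B<\infty$, there is an online algorithm with $v_t\ge B\psi_n(\mathrm{opt}(t)/B)$ for every input and every $t$.*

*(ii) For arbitrary $b_i\in[0,\infty]$, there is an online algorithm with $v_t\ge \mathrm{opt}(t)/2^{n-1}$ for every input and every $t$.*

**Proof:** In Step 1, we choose a target for each part. In Step 2, we construct a flow that follows it.

*Step 1: Choosing $R_t$.* For (i), choose the unit of flow so that $B=1$, and let $R_t$ be given by (7) with $f=f_t$. It is tame and supermodular by Lemmas 1.1 and 2.3. By Lemma 1.3, $R_t(\emptyset)=\psi_n(\mathrm{opt}(t))$.

For (ii), let
$$R_t(S):=\int_0^{f_t(S)}w_{N_h(S)}(0)\,dh ,$$
so that $R_t(\emptyset)=2^{1-n}\mathrm{opt}(t)$. Fix $t$ and take any finite $B>f_t(I)$. Replacing each $b_i$ by $\min(b_i,B)$ leaves $R_t$ unchanged and $f_t$ tame. When flow is measured in units of $B$, $R_t$ is exactly the function (7). So it is supermodular, and it is tame for the reduced capacities and hence for the original ones.

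In both cases, $R_t(S)$ is obtained by applying to $f_t(S)$ a continuous, piecewise-linear function that does not depend on $t$ and has slopes in $[0,1]$. By Lemma 1.1, $R_t(S)$ is continuous in $t$, with finitely many linear pieces on each bounded interval, and

$$R_{t'}(S)-R_t(S)\le\int_t^{t'}c_\tau(S)\,d\tau\qquad(t\le t'). \tag{9}$$

*Step 2: Constructing the flow.* We maintain feasibility and

$$p_t(S+d)\ge R_t(S)\qquad\text{for all }S\subseteq I. \tag{10}$$

Both hold at time $0$. Suppose they hold at $t_0$, which is $0$ or a breakpoint, and let $u$ be the capacity vector just after $t_0$. The algorithm makes a plan on the assumption that $u$ will never change. Under this assumption, choose *checkpoints* $t_0<t_1<\cdots$, tending to infinity, so that every $R_t(S)$ is linear on each $[t_a,t_{a+1}]$.

Suppose the plan is feasible and satisfies (10) at $t_a$. By (9), Lemma 2.2 applies with $p=p_{t_a}$, $R=R_{t_{a+1}}$, and $\bar u=(t_{a+1}-t_a)u$. Send the resulting $z$ at constant rate during $(t_a,t_{a+1}]$. The storage constraints and (10) hold at both ends of this interval. All their terms are linear in $t$, so they hold throughout it.

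The algorithm follows this plan until the capacities change, and then makes a new plan. Up to the time of the change, the assumed $f_t$ is the true one. Thus the algorithm is online and (10) always holds. Taking $S=\emptyset$ proves the theorem. ■

This construction may use exponentially many checkpoints. For part (ii), fewer suffice if the end of each interval of constant capacities is announced at its start. One can then take as checkpoints just the ends of the interval and the breakpoints of $\mathrm{opt}(t)$ inside it, of which there are fewer than $|V|$ [9, Lemma 1.5]. Between checkpoints, (10) is needed only for $S=\emptyset$, and this follows by linearity. Each step is a minimum cost submodular flow problem, in which evaluating the target takes one maximum flow computation in the time-expanded network.

### 2.4 Equal buffers

Suppose every node of $I$ has the same storage capacity $B$, with $0<B<\infty$. Define heights $H_s=B$, $H_d=0$, and $H_i=p_i(t)$ for $i\in I$. A feasible flow is *balancing* if, at almost every time, each arc $(i,j)$ is saturated when $H_i>H_j$ and empty when $H_i<H_j$. This is a fluid version of the local rules in [1, 2, 7].

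Balancing flows can be produced online. Between breakpoints, the rule says that $p$ follows the gradient flow of the convex function $\sum u_{ij}\max(H_i-H_j,0)$. This gradient flow exists and is unique from every starting point [6, Theorem 3.1]. It stays in $[0,B]^I$ because flow never moves to a higher node.

**Theorem 2.5** *If $b_i=B<\infty$ for all $i\in I$, then every balancing flow satisfies $v_t\ge B\psi_n(\mathrm{opt}(t)/B)$ for all $t$.*

**Proof:** Take $B=1$, so that $R_t(S)=\phi_{|S|}(f_t(S))$. Let
$$D(t):=\max_{S\subseteq I}\big(R_t(S)-p_t(S+d)\big).$$
This function is Lipschitz and $D(0)=0$. It suffices to show that $D'\le0$ almost everywhere.

Fix $t$ and a maximizing set $S$. Since $R_t$ is tame, removing a full node from $S$ or adding an empty node gives another maximizer. Next suppose that $i\in S$, $j\in I-S$, and $p_i(t)\ge p_j(t)$. By (3) and the tameness of $f_t$,
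$$R_t(S+j)+R_t(S-i)\ge\phi_{|S|+1}(f_t(S))+\phi_{|S|-1}(f_t(S)-1)=2R_t(S).$$
Also $p_t(S+j+d)+p_t(S-i+d)\le2p_t(S+d)$. Hence $S+j$ is a maximizer.

Now choose $S$ maximal among the maximizers that contain no full node. By these observations, every node outside $S+d$ is strictly higher than every node in it. So, for almost every $t$, the quantity $p_t(S+d)$ has derivative $c_t(S)$. By (9), the derivative of $R_t(S)$ is no larger. Wherever $D$ and all the functions in its definition are differentiable, $D'$ equals the derivative of any function attaining the maximum. Thus $D'\le 0$ almost everywhere. ■

## 3 A Matching Bound

The *star network* has $n$ buffers and a hub $o$ with $b_o=0$. Its arcs are $(s,o)$, $(o,d)$, and the two arcs between $o$ and each buffer. Our input is a randomized version of the adversary of Bunn and Ostrovsky [7], which joins buffers in pairs from the fullest to the emptiest. With random choices, the analysis reduces exactly to the recurrence (3).

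**Theorem 3.1** *Consider any online algorithm for the star network.*

*(i) Suppose all buffers have capacity $B<\infty$. For every $F>0$, there are an input and a time $T$ with $\mathrm{opt}(T)=F$ and $v_T\le B\psi_n(F/B)$.*

*(ii) For any buffer capacities in $(0,\infty]$, there are an input and a time $T$ with $\mathrm{opt}(T)>0$ and $v_T\le\mathrm{opt}(T)/2^{n-1}$.*

*Both statements hold even if the algorithm knows $T$ and $\mathrm{opt}(T)$, and knows that all breakpoints are integers.*

**Proof:** For (i), take $B=1$. We use three operations. Each lasts one time unit, and all arcs not mentioned have capacity zero.

- *Fill $i$ with $a$:* the arcs $(s,o)$ and $(o,i)$ have capacity $a$.
- *Join $i$ and $j$:* the four arcs between $o$ and $\{i,j\}$ have capacity $1$.
- *Drain $i$:* the arcs $(i,o)$ and $(o,d)$ have capacity $1$.

Place the buffers in positions $1,\dots,n$. A *sweep* of size $a\le1$ first fills the buffer in position $n$ with $a$. Then, for $r=n-1,\dots,1$, it joins the buffers in positions $r+1$ and $r$, and afterwards tosses a fair coin to decide whether they exchange positions. Finally, it drains the buffer in position $1$.

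Write $F=\theta+m$ with $0<\theta\le1$ and $m$ an integer. The input is one sweep of size $\theta$ followed by $m$ sweeps of size $1$. It ends at $T=(m+1)(n+1)$.

A flow that knows the coins delivers the full size of each sweep: during each join, it moves its load to the buffer that will take the lower position. The arc $(s,o)$ has total capacity $F$. So $\mathrm{opt}(T)=F$ for every outcome of the coins.

For the online flow and $0\le r\le n$, let $G_r$ be the expected total excess of $d$ and the buffers in positions $1,\dots,r$. Each operation changes only one of these numbers.

- After a fill, $G_n\le G_{n-1}+1$. After the first fill, $G_n\le\theta$.
- After the join of positions $r+1$ and $r$ and its coin toss, $G_r=(G_{r+1}+G_{r-1})/2$. This holds because the coin is independent of the flow sent so far.
- After a drain, $G_0\le G_1$.

We claim that $G_r\le\phi_r(y)$ for all $r$ after the sweep that brings the total size to $y$. Before that sweep, $G_r\le\phi_r(y-1)$. For the first sweep both sides are zero, and for later sweeps this is the induction hypothesis. By (3), the fill gives
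$$G_n\le\phi_{n-1}(y-1)+\min(y,1)=\phi_n(y).$$
The joins then give, for $r=n-1,\dots,1$,
$$G_r\le\tfrac12\big(\phi_{r+1}(y)+\phi_{r-1}(y-1)\big)=\phi_r(y),$$
and the drain gives $G_0\le\phi_1(y)=\phi_0(y)$. This proves the claim. The expectation of $v_T$ is therefore at most $\psi_n(F)$, and some outcome of the coins proves (i).

For (ii), use a single sweep whose size $\theta\in(0,1]$ is at most every buffer capacity. Again $\mathrm{opt}(T)=\theta$. The bounds on $G_r$ in the first sweep did not use the buffer capacities, so the expectation of $v_T$ is at most $\psi_n(\theta)=2^{1-n}\theta$. ■

Lemma 1.3 now gives the statements in the introduction about the fraction $1/n$ and the additive term. The same operations can be carried out with direct arcs in place of the hub, so Theorem 2.5 is also tight.

The model of [9, 14] allows storage capacities to vary. With that freedom no positive fraction can be guaranteed, even with two buffers and even if the algorithm may discard flow. Fill one buffer with one unit. Then, $k$ times, join the two buffers and lower the storage capacity of a random one to zero for one time unit. Finally, drain the buffer that was spared last. The optimum is $1$, while an online algorithm delivers at most $2^{-k}$ in expectation. Thus some restriction on the storage capacities is necessary in Theorem 2.4.

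## 4 Acyclic Networks

A particular network may admit a factor smaller than $2^{n-1}$. We determine the best factor when the network is acyclic and storage is unlimited. Let $\kappa_i$ be the number of paths from $i$ to $d$, with $\kappa_d=1$, and let $\kappa=\max_{i\in I}\kappa_i$.

**Theorem 4.1** *Suppose the network is acyclic, every node lies on a path from $s$ to $d$, and $b_i=\infty$ for all $i\in I$. There is an online algorithm with $v_t\ge\mathrm{opt}(t)/\kappa$ for every input and every $t$. No smaller factor is possible.*

**Proof:** *Step 1: The algorithm.* We unfold the network into a tree with unlimited storage. Its nodes are the paths that start in $I+d$ and end at $d$, and its root is the trivial path. Each path is regarded as a copy of its first node. If a path consists of an arc $e$ followed by a path $\gamma$, it has one outgoing arc, which leads to $\gamma$ and is a copy of $e$. We also add the source, with a copy of $(s,j)$ leading to each path that starts at $j$.

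An arc $e=(i,j)$ has $\kappa_j\le\kappa$ copies. Give each of them capacity $u_e/\kappa$. Summing over copies turns a feasible flow in the tree into a feasible flow in the network with the same value.

The optimum in the tree at time $t$ is at least $\mathrm{opt}(t)/\kappa$. To see this, take an optimal flow that is constant between breakpoints. View it as a static flow in the time-expanded network, which has one layer for each interval and holdover arcs between layers. Decompose it into paths, and keep those that reach a copy of the sink. By acyclicity, each projects to a path from $s$ to $d$, which has a unique lift to the tree. Lift all these paths, keeping their timing, and divide by $\kappa$. The resulting excesses are nonnegative at the ends of the intervals and linear in between, so the flow is feasible.

It remains to find a universally maximum flow in the tree online. Saturate the arcs leaving $s$. Consider a non-root node with cumulative inflow $A(t)$, whose outgoing arc has cumulative capacity $U(t)$. Let its cumulative outflow be

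$$O(t):=\min_{0\le\tau\le t}\big(A(\tau)+U(t)-U(\tau)\big).$$

This is the usual formula for a queue that sends flow as fast as it can, and it depends only on the past. It is feasible, since $O\le A$ and $0\le O(t')-O(t)\le U(t')-U(t)$ for $t\le t'$. In any feasible flow, the cumulative outflow is at most the same expression evaluated with that flow's own inflow. The expression is monotone in $A$. By induction from the leaves, our flow maximizes the cumulative flow on every arc at every time.

*Step 2: The bound.* Fix an online algorithm and a topological order. To *open* a set of arcs means to give them capacity $1$ for one time unit, while all other capacities are zero. Choose $i\in I$ with $\kappa_i=\kappa$, and open a path from $s$ to $i$.

We maintain three properties of the current node $i$:

- Some feasible flow has one unit at $i$.
- The online flow has at most $\kappa_i/\kappa$ at $i$.
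- The online flow has nothing at any node after $i$.

If $i\ne d$, open the arcs $(i,j)$ one at a time, in the topological order of their heads. Stop at the first $j$ that receives at most $\kappa_j/\kappa$ from the online flow. Such a $j$ exists, because the numbers $\kappa_j$ sum to $\kappa_i$. Nodes after $j$ are still empty, and a flow with foresight can send its whole unit along $(i,j)$. So the three properties hold for $j$, which becomes the current node.

When we reach $d$, the optimum is $1$ and the online value is at most $1/\kappa$. ■

In particular, a network as in Theorem 4.1 admits an online universally maximum flow exactly when every intermediate node has a single outgoing arc. At the other extreme, the complete acyclic network has $\kappa=2^{n-1}$, and Theorem 2.4 shows that adding cycles cannot make the factor worse.
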